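\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large \textbf{Matrix Multiplication in 3-Space:\\ A Proof by One Recurrence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Stout showed that two $n \times n$ matrices over a ring can be multiplied in $O(n^{2/3})$ time on a 3-dimensional mesh of $n^2$ processors, each with a constant number of words of memory.
Unless all products in the ring are zero, no 3-d mesh of any size is asymptotically faster.
We give a simpler proof of this theorem.
Like the original, it starts from Sch\"onhage's serial algorithm with exponent below $8/3$.
A cube is cut into $q^3$ equal subcubes, for a constant $q$.
One of them holds the matrices, and each of the others solves $q-1$ subproblems in turn.
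There is no pipelining, all communication within the recursion is by rigid translation, and the time on a cube of edgelength $L$ obeys $T(L) \leq (q-1)\,T(L/q) + O(L)$.
\end{abstract}
\medskip

\section{Introduction}

If a word occupies unit volume and moves at unit speed, then an $n \times n$ matrix fills a region which takes $\Omega(n^{2/3})$ time to cross.
Stout~\cite[Theorem 2]{Stout} showed that two such matrices over a ring can be multiplied within a constant factor of this time, on a 3-d mesh just large enough to hold them.
The purpose of this paper is to give a short proof of that theorem.

In $O(n^{2/3})$ steps, $n^2$ processors perform only $O(n^{8/3})$ operations, so a fast serial algorithm in the style of Strassen's~\cite{Strassen} is a necessary starting point.
The difficulty is to fit it into space.
Solving all subproblems at once needs too much volume, and solving them one at a time moves too much data over long distances.
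The familiar compromise is to mix breadth-first and depth-first steps, as Ballard et al.~\cite{CAPS} do in a model where distance is free.
Gianinazzi et al.~\cite{Spatial} use a related schedule on a 2-d grid where distance costs energy.
They run Strassen's recursive calls in batches, and need $\Theta(\log n)$ words per matrix entry for intermediate results.
For Stout's theorem even a logarithmic factor is too much.

Stout's proof, the only earlier one we know, avoids this factor by giving different depths of the recursion to different processors.
These form interleaved grids whose spacing doubles from each one to the next.
All of the grids work at the same time, passing waves of subproblems down a pipeline.
The analysis must balance the number of grids against the rate of the sparsest one, and account for filling and draining the pipeline.

We keep three ideas from~\cite{Stout}: a hierarchy of managers and workers, the merging of a constant number of recursion levels into one, and the use of disjoint processors at different depths.
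What changes is the geometry.
The manager gets one solid subcube, of the same size as each of its workers.
A block of the manager's matrix then has exactly the shape of a worker's input, and can be slid into place.
The manager can afford to wait while its workers compute, so the algorithm is an ordinary recursion and its analysis is a one-line induction.
Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|l|} \hline
 & Stout~\cite{Stout} & here \\ \hline
Storage & interleaved grids & one solid subcube per manager \\ \hline
Schedule & pipeline through all depths & send, recurse, collect \\ \hline
Data movement & between grids of unequal spacing & translation of a subcube \\ \hline
Links & shared by several depths & used by one depth at a time \\ \hline
Analysis & throughput and start-up time & one recurrence \\ \hline
\end{tabular}
\caption{Two proofs of the $O(n^{2/3})$ bound} \label{tab:compare}
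\end{center}
\end{table}

\section{Mesh Model} \label{sec:model}

The model is that of~\cite{Stout}.
Synchronous processors occupy the points of a cubical grid and are linked to their grid neighbors.
Each knows $n$ and its own coordinates, and has a constant number of words, a word being a ring element or an integer of $O(\log n)$ bits.
An operation on words, or the transfer of a word over a link, takes one step.
A mesh of \textit{size} $n^2$ has edgelength $\lceil n^{2/3} \rceil$.

The ring is arbitrary and need not be commutative.
Initially each entry of $A$ and $B$ appears once, labeled by its indices, and no processor has two entries of the same matrix.
The placement is otherwise arbitrary.
We compute $C = AB$ and deliver $C(i,j)$ to the processor where $A(i,j)$ began.

\subsection{Previous Results Used} \label{sec:previous}

We use two classical results, both of which are also taken as given in~\cite{Stout}.
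\bigskip

\noindent
\textbf{Routing:~~}
Suppose each processor of a cubical mesh of edgelength $L$ is the source of at most one constant-size record and the destination of at most one.
Then all records can be delivered in $O(L)$ time with constant memory per processor.
This is a standard consequence of mesh sorting~\cite{NassimiSahni,ThompsonKung}.
We need it only to arrange the input and to deliver the output.
\bigskip

\noindent
\textbf{Serial Multiplication:~~}
Cut each of $A$, $B$ and $C = AB$ into a $b \times b$ array of equal square blocks, numbered $1, \ldots, b^2$.
A \textit{$(b,r)$-scheme} consists of integers $u_{ti}, v_{ti}, w_{ti}$, for $1 \leq t \leq r$ and $1 \leq i \leq b^2$, such that over every ring the blocks of $C$ are given by
\begin{equation} \label{eq:scheme}
X_t = \sum_i u_{ti} A_i, \qquad
Y_t = \sum_i v_{ti} B_i, \qquad
Z_t = X_t Y_t, \qquad
C_i = \sum_t w_{ti} Z_t .
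\end{equation}
For example, Strassen's algorithm is a $(2,7)$-scheme.
Nesting a $(b,r)$-scheme $e$ levels deep gives a $(b^e,r^e)$-scheme, and $r$ can always be increased by adding zero products.
Sch\"onhage's construction~\cite{Schonhage} gives
\begin{equation} \label{eq:fast}
\mbox{an $(m,\rho)$-scheme with $m \geq 2$ and $\rho < m^{8/3}$.}
\end{equation}
Such bounds are usually stated over a field.
The appendix repeats the classical argument, solely to confirm that the coefficients can be taken to be integers.

\section{Matrix Multiplication in 3-Space} \label{sec:mult}

The lower bound is Gentleman's argument~\cite{Gentleman}, applied in 3-d as in~\cite{Stout}.
Suppose an algorithm takes $T$ steps, and that $xy \neq 0$ for some ring elements $x,y$.
Fill $A$ with $x$ and $B$ with $y$.
Replacing either $A(1,1)$ or $B(k,\ell)$ by $0$ changes $C(1,\ell)$, so the processor which outputs $C(1,\ell)$ is within distance $T$ of the starting places of both.
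Hence all $n^2$ entries of $B$ start within distance $2T$ of $A(1,1)$.
This gives $n^2 \leq (4T+1)^3$, whatever the size of the mesh.

\begin{theorem}[Stout] \label{thm:main}
Over any ring, two $n \times n$ matrices in a 3-d mesh of size $n^2$ can be multiplied in $O(n^{2/3})$ time, using a constant number of words per processor.
If the ring has a nonzero product, then $\Omega(n^{2/3})$ time is necessary on a 3-d mesh of any size.
\end{theorem}

\noindent \textit{Proof:}~
Only the upper bound remains.
Take the scheme~(\ref{eq:fast}) and put $b = m^{3e}$ and $q = m^{2e}$.
Nesting gives a $(b,\rho^{3e})$-scheme, and $\rho^{3e}/q^4 = (\rho^3/m^8)^e$ tends to $0$ as $e$ grows.
So, fixing a large enough $e$ and adding zero products, we have a $(b,r)$-scheme with
\[
b^2 = q^3, \qquad r = (q-1)(q^3-1).
\]
From now on $b$, $q$ and $r$ are absolute constants.
\medskip

\noindent \textbf{Layout:~~}
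A $b^h \times b^h$ matrix is kept in a cube of edgelength $q^h$, one entry per processor, in recursive block order (as in, e.g.,~\cite{Layouts}).
That is, for $h \geq 1$ the matrix has $b^2$ blocks, the cube has $q^3 = b^2$ subcubes of edgelength $q^{h-1}$, and block $i$ is kept recursively in subcube $i$, under one fixed numbering.

A \textit{machine of level $h$} is a cube of edgelength $q^{h+1}$, cut into $q^3$ subcubes of edgelength $q^h$.
The subcube with the smallest coordinates is its \textit{store}, and holds $b^h \times b^h$ matrices.
If $h \geq 1$, the other $q^3-1$ subcubes are machines of level $h-1$, called its \textit{workers}.
A store is disjoint from the workers of its machine, and they are disjoint from each other.
Therefore \textit{every processor belongs to at most one store}.
\medskip

\noindent \textbf{Algorithm:~~}
In a machine of level $h \geq 1$, a block in the store and a whole matrix in a worker's store occupy cubes of the same edgelength $q^{h-1}$, in the same order.
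To add a fixed integer multiple of one to the other, \textit{slide} a copy of it along the three axes in turn, and add entrywise on arrival.
The entries move in lockstep, so no two of them meet, and they never leave the machine.
They travel distance at most $3q^{h+1}$, so a slide takes $O(q^h)$ time.

Algorithm~M evaluates~(\ref{eq:scheme}) by slides, with the first slide of each sum overwriting its target.
It is correct by induction on $h$.

\begin{figure}[ht]
\hrulefill

\noindent Computing $C = AB$ on a machine of level $h$, with $A$, $B$, $C$ in its store.\\
The indices $t = 1, \ldots, r$ are divided among the workers in a fixed way, $q-1$ to each.
\medskip

\noindent If $h = 0$, multiply the two scalars. Otherwise:
\begin{enumerate}
\item For each $t$, form $X_t = \sum_i u_{ti} A_i$ and $Y_t = \sum_i v_{ti} B_i$ in the store of the worker that owns $t$, one slide at a time.
\item All workers run in parallel. Each recursively computes its $q-1$ products $Z_t = X_t Y_t$, one after another.
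\item For each $i$, form $C_i = \sum_t w_{ti} Z_t$ in the machine's store, one slide at a time.
\end{enumerate}

\centerline{Algorithm M: Send, recurse, collect}

\hrulefill
\end{figure}

\medskip
\noindent \textbf{Space:~~}
The outermost store holds three matrices.
Any other store holds only the $3(q-1)$ matrices $X_t, Y_t, Z_t$ assigned to it, which serve as the $A, B, C$ of its own calls.
A machine slides only while its workers are idle, and different workers are disjoint, so a processor also has at most one entry in transit.
Thus each processor holds $O(1)$ entries, and there is no contention for links.
\medskip

\noindent \textbf{Time:~~}
Steps 1 and 3 consist of $3rb^2$ slides, a constant number.
So for some constant $K$, the time $T_h$ of a call at level $h$ satisfies $T_0 \leq K$ and
\[
T_h \;\leq\; (q-1)\,T_{h-1} + K q^h .
\]
By induction $T_h \leq K q^{h+1}$, since $(q-1)Kq^h + Kq^h = Kq^{h+1}$.
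\medskip

\noindent \textbf{Control:~~}
The processors can follow this recursion without a stack.
Allot each slide at level $h$ the same fixed multiple of $q^h$ steps, and each call exactly $Kq^{h+1}$ steps.
At the outset each processor finds its role, in $O(\log n)$ time, from the base-$q$ digits of its coordinates in the outermost machine.
The level of its store is the highest position at which all three digits are $0$; if there is no such position, it only forwards entries.
A sliding entry carries its destination, the operation to perform there, and the starting time of the call that sent it.
Thus in step 1 each processor in a worker's store learns when its manager's call began.
Its own duties during that call, other than forwarding and receiving, are a constant number of actions at fixed offsets from that time.
A clock and $O(1)$ words therefore suffice.
\medskip

\noindent \textbf{The given mesh:~~}
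Let $H$ be least with $b^H \geq n$.
Since $q = b^{2/3}$ and $b^H < bn$, a machine of level $H$ has edgelength $q^{H+1} < q^2 n^{2/3}$.
Let each processor of the given mesh simulate a cube of $q^2 \times q^2 \times q^2$ processors, at a constant factor in time and memory.
The simulated mesh contains a machine of level $H$.
Route $A$ and $B$ into its store, padded with zeros to $b^H \times b^H$; each entry finds its destination from the base-$b$ digits of its indices in $O(\log n)$ time.
Run Algorithm~M, and route each $C(i,j)$ to the address from which $A(i,j)$ came.
The total time is $O(T_H + n^{2/3}) = O(n^{2/3})$.
$\Box$

\section{Final Remarks}

The two subtractions in $r = (q-1)(q^3-1)$ explain the proof.
A call occupies a 4-dimensional box in space and time, and a recursive call occupies a box $q$ times smaller in each direction.
So there is room for $q^4 = b^{8/3}$ recursive calls, which is the source of the exponent $8/3$.
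Giving up one of the $q^3$ subcubes pays for all of the storage, and giving up one of the $q$ time intervals pays for all of the communication.
As in~\cite{Stout}, the constants are far too large for practical use.

The argument is the same in any fixed dimension $d$, provided there is an $(m,\rho)$-scheme with $\rho < m^{2+2/d}$.
Taking $b = m^{de}$, $q = m^{2e}$ and $r = (q-1)(q^d-1)$ gives $O(n^{2/d})$ time on a $d$-dimensional mesh of size $n^2$.

Stout asks whether inversion and the determinant can also be computed in $O(n^{2/3})$ time in 3-space.
Our proof does not settle this.
It needs fewer than $b^{2/3}$ consecutive rounds of subproblems, while block elimination on a $b \times b$ array of blocks makes $b$ consecutive recursive calls.

\appendix
\section{Sch\"onhage's Scheme over the Integers}

Nothing in this appendix is new, and none of it concerns the mesh.
It derives~(\ref{eq:fast}) by the arguments of Bini~\cite{Bini} and Sch\"onhage~\cite{Schonhage} (see also~\cite{Blaser}), using no division.

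Write $\langle \alpha,\beta,\gamma \rangle$ for the trilinear form $\sum x_{ij} y_{jk} z_{ik}$, summed over $i \leq \alpha$, $j \leq \beta$, $k \leq \gamma$.
Let $R(F)$ be the least number of terms in an expression for a trilinear form $F$ as a sum of products of three integer linear forms, one in each group of variables.
Then $R$ is submultiplicative under the tensor product $\otimes$, and $R(\langle \alpha,\beta,\gamma \rangle)$ is unchanged by a cyclic shift of $\alpha,\beta,\gamma$.
The tensor product of two matrix forms multiplies their dimensions.
An expression for $\langle m,m,m \rangle$ with $\rho$ terms is an $(m,\rho)$-scheme, since verifying~(\ref{eq:scheme}) only requires comparing the integer coefficients of the products $A_iB_j$.
Write $p \odot F$ for the sum of $p$ copies of $F$ in disjoint variables.

Take variables $f_{ij}, g_{ij}$ for $i,j \leq 2$, and extend them to $3 \times 3$ arrays by
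\[
f_{i3} = 0, \quad f_{3j} = -f_{1j}-f_{2j}, \qquad g_{3j} = 0, \quad g_{i3} = -g_{i1}-g_{i2}.
\]
The columns of $f$ and the rows of $g$ sum to zero, so
\[
\sum_{i,j \leq 3} (x_i + \varepsilon f_{ij})(y_j + \varepsilon g_{ij})(z_0 + \varepsilon^2 z_{ij})
- \Big(\sum_i x_i\Big)\Big(\sum_j y_j\Big) z_0
\;=\; \varepsilon^2 S + O(\varepsilon^3),
\]
where
\[
S = \sum_{i,j \leq 3} x_i y_j z_{ij} + \sum_{i,j \leq 2} f_{ij} g_{ij} z_0
\]
is the sum of $\langle 3,1,3 \rangle$ and $\langle 1,4,1 \rangle$ in disjoint variables.
The left side has 10 products.
Take its $3k$-th tensor power and extract the coefficient of $\varepsilon^{6k}$.
Each product contributes at most $(6k+1)^2$ terms, so $R(S^{\otimes 3k}) \leq (6k+1)^2 \, 1000^k$.

Setting variables of $S^{\otimes 3k}$ to zero leaves $p \odot M$, where $p = \binom{3k}{k}$ and $M = \langle 9^k, 4^k, 9^k \rangle$.
The largest term in the binomial expansion of $(1+2)^{3k}$ is $4^k p$, so $p \geq (27/4)^k/(3k+1)$.
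Since $4000/27 < 150$, we can fix $k$ so large that
\[
R(p \odot M) \leq 150^k p .
\]
Tensoring this expression with $M^{\otimes j}$ writes $p \odot M^{\otimes (j+1)}$ as a sum of $150^k p$ copies of $M^{\otimes j}$, each evaluated at integer linear forms.
Grouping them $p$ at a time gives
\[
R(p \odot M^{\otimes (j+1)}) \leq 150^k \, R(p \odot M^{\otimes j}),
\]
and hence $R(M^{\otimes j}) \leq 150^{kj} p$ for all $j \geq 1$.
The tensor product of the three cyclic shifts of $M^{\otimes j}$ is $\langle m,m,m \rangle$ with $m = 324^{kj}$.
So there is an $(m,\rho)$-scheme with $\rho = 150^{3kj} p^3$.
Finally $150^3 < 324^{8/3}$, because $(324/150)^8 > 2^8 > 150$.
Thus $\rho < m^{8/3}$ for large $j$, which is~(\ref{eq:fast}).

\end{document}
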